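\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{geometry,enumerate}
\usepackage{algpseudocode,algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{example}[thm]{Example}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSF}{\operatorname{MSF}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bff}{\boldsymbol{f}}

\title[Laplacian spectra away from the real axis]{On the distance of a Laplacian spectrum from the real axis and the size of synchronizable networks}
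\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{15A18, 15A29, 15B48, 34D06}
\keywords{Directed network, Laplacian, inverse eigenvalue problem, master stability function}

\begin{document}

\begin{abstract}
Dieci, Elia and Pugliese showed that a chain of any length can be weighted so that its Master Stability Function (MSF) is negative, provided that the stability region contains an interval of positive reals. We study what is gained by allowing arbitrary directed networks with nonnegative weights, hence complex spectra. We first prove that a Laplacian of order $N$, whose diagonal has mean $d$ and whose $N-1$ nontrivial eigenvalues are at distance at least $\delta>0$ from the real axis, must have $N\le\exp(4e^{\pi d/(2\delta)})$. Then, we show that only the constant $4$ can be improved: for an absolute constant $c>0$, there are such Laplacians of every odd order $3\le N\le \exp(ce^{\pi d/(2\delta)})$. It follows that, for a continuous MSF and a fixed bound on $d$, no topology gives a smaller MSF than a chain in the limit $N\to\infty$. On the other hand, we build oscillators for which no chain has negative MSF, while some networks of the above doubly exponential size do.
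\end{abstract}
\maketitle

\noindent{\bf Notation}.
Vectors are in boldface, and $\be$ has all entries equal to $1$. Eigenvalues are counted with algebraic multiplicity. A polynomial is called real if its coefficients are real. Logarithms are natural, and $\log^+t=\max\{\log t,0\}$. The letter $C$ denotes a positive absolute constant that may change from line to line, whereas $C_0,C_1,C_2$ and $c_*$ are fixed absolute constants.

\section{A question on spectra and a question on networks}\label{Intro}

This work answers two related questions. The first one belongs to linear algebra: ``\emph{How far from the real axis can all the nontrivial eigenvalues of a Laplacian of order $N$ be, for a given trace?}'' The second one comes from \cite{DEP}. There, Dieci, Elia and Pugliese obtain a negative Master Stability Function (MSF) for nearest neighbor networks of every size, under one hypothesis: the stability region must contain an interval of positive reals. Tridiagonal Laplacians have real spectrum, so they cannot use the rest of the stability region. Thus we ask: ``\emph{Can other topologies do better than a chain, and how many agents can they synchronize when the stability region stays away from the real axis?}''

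Let $d(L)$ be the mean of the diagonal entries of a Laplacian $L$ with nonnegative weights, and let $\delta(L)$ be the least distance of a nontrivial eigenvalue from the real axis. If $N$ is even, then $\delta(L)=0$. For odd $N\ge3$, our answer to the first question is
\begin{equation}\label{Main}
\inf_{L:\ \delta(L)>0}\ \frac{d(L)}{\delta(L)}=\frac2\pi\log\log N+O(1)\ .
\end{equation}

The answer to the second question has two sides. If the MSF is continuous and $d(L)$ is bounded by a fixed number $d$, then the best MSF over all networks and the best MSF over chains have the same limit as $N\to\infty$. In this sense, the construction of \cite{DEP} cannot be improved by any change of topology. For finite $N$, suppose that the stability region is at distance at least $\delta$ from the real axis. Then a network with $d(L)\le d$ and negative MSF has at most $\exp(4e^{\pi d/(2\delta)})$ agents. For suitable agents, built in terms of $d$ and $\delta$, this size is attained with $4$ replaced by a smaller absolute constant.

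On the linear algebra side, much is known on where \emph{one} eigenvalue of a Laplacian can be (e.g., see \cite{AC}). Our question concerns all eigenvalues at once, and we know of no earlier lower bound on $d(L)/\delta(L)$ that tends to infinity with $N$. On the network side, the closest result is due to Nishikawa and Motter \cite{NM}. They show that Laplacians whose nontrivial eigenvalues are all equal, hence real, are optimal among all networks, under a convexity assumption on the stability region. Tridiagonal and banded Laplacians with this spectrum are studied in \cite{DEP2}. A nonempty convex stability region, being symmetric, meets the real axis. We make no assumption of this kind.

The paper is organized as follows. The rest of this section fixes the setting. Section \ref{Lower} proves the lower bound in \eqref{Main}, and Section \ref{Inverse} proves the upper bound by solving an inverse eigenvalue problem. Section \ref{Networks} applies both to the MSF, and Section \ref{Concl} concludes.

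\subsection{Background on Laplacians}

\begin{defn}\label{DefLap}
A matrix $L\in\R^{N\times N}$, $N\ge2$, is a \emph{Laplacian} if $L_{jk}\le0$ for $j\ne k$ and $L\be=0$. We list its eigenvalues as $\lambda_1=0,\lambda_2,\dots,\lambda_N$, call $\lambda_2,\dots,\lambda_N$ \emph{nontrivial}, and set
$$d(L)=\frac1N\tr L\ ,\qquad \delta(L)=\min_{2\le j\le N}|\Im\lambda_j|\ .$$
A Laplacian is \emph{irreducible} if its directed graph is strongly connected. An irreducible tridiagonal Laplacian is called \emph{network tridiagonal}, or a \emph{chain}.
\end{defn}

The number $d(L)$ is the average coupling strength per agent. By Gershgorin's theorem, every nonzero eigenvalue of $L$ has positive real part. Nonreal eigenvalues come in conjugate pairs, so $\delta(L)>0$ forces $N$ to be odd.

\begin{thm}[{\cite[Theorems 2.3 and 2.7]{DEP}}]\label{DEPthm}
Any real numbers $0=\lambda_1<\lambda_2<\dots<\lambda_N$ are the eigenvalues of a network tridiagonal matrix.
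\end{thm}

The next lemma is a standard trace inequality, of the same type as those in \cite{LL}.

\begin{lemma}\label{Trace}
If $L$ is a Laplacian of order $N$, then $\tr e^{-tL}\ge Ne^{-t\,d(L)}$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $D$ be the diagonal part of $L$. For large $\sigma$ we have $\sigma I-L\ge\sigma I-D\ge0$ entrywise, and the exponential series gives $e^{-tL}\ge e^{-tD}$ entrywise. Hence $\tr e^{-tL}\ge\sum_je^{-tL_{jj}}$, and the claim follows by convexity.
\end{proof}

\begin{example}\label{Ring}
Let $N\ge3$ be odd. The directed ring has $L_{jj}=1$ and $L_{j,j+1}=-1$, with indices modulo $N$. It is irreducible and lower Hessenberg, with eigenvalues $1-e^{2\pi ik/N}$, and so $d(L)/\delta(L)=1/\sin(\pi/N)$. For a prime $N\equiv3\pmod 4$, the Paley tournament has nontrivial eigenvalues $(N\pm i\sqrt N)/2$, and so $d(L)/\delta(L)=(N-1)/\sqrt N$. Both are very far from \eqref{Main}.
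\end{example}

\subsection{Networks and the complex MSF}
We consider $N$ identical agents $\bx_j\in\R^n$, coupled through a Laplacian $L$ and a matrix $E\in\R^{n\times n}$:
$$\dot\bx_j=\bff(\bx_j)-\sum_{k=1}^NL_{jk}E\bx_k\ ,\qquad j=1,\dots,N\ .$$
A bounded solution $\bx(t)$ of $\dot\bx=\bff(\bx)$ gives a synchronous solution of the network. Following Pecora and Carroll \cite{PC}, its transversal linear stability is studied through the systems
\begin{equation}\label{Param}
\dot\by=\bigl(D\bff(\bx(t))-\eta E\bigr)\by\ ,\qquad \by\in\C^n\ ,\quad \eta\in\C\ ,\quad\Re\eta\ge0\ .
\end{equation}

\begin{defn}\label{DefMSF}
An \emph{agent} is a triple $(\bff,E,\bx(\cdot))$ as above. We let $\Lambda(\eta)$ be the largest Lyapunov exponent of \eqref{Param}, and call $\{\eta:\Lambda(\eta)<0\}$ the \emph{stability region}. The MSF of the network is
$$\MSF(L)=\max_{2\le j\le N}\Lambda(\lambda_j)\ .$$
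We call the network \emph{synchronizable} if $\MSF(L)<0$.
\end{defn}

\begin{rem}
By continuity of the MSF we mean continuity of $\Lambda$. This holds whenever $\bx(t)$ is periodic, because the spectral radius of the monodromy matrix of \eqref{Param} is positive and continuous in $\eta$.
\end{rem}

\section{Every large Laplacian has nearly real eigenvalues}\label{Lower}

We prove more than the lower bound in \eqref{Main}: a fixed fraction of the spectrum lies close to the segment $[0,d(L)]$.

\begin{thm}\label{LowerThm}
Let $L$ be a Laplacian of order $N$ with $d(L)\le d$, and let $\delta>0$. Then at least $N\exp\bigl(-4e^{\pi d/(2\delta)}\bigr)$ of the eigenvalues $\lambda_1,\dots,\lambda_N$ lie in the rectangle
$$\mathcal Q_\delta=\{\lambda\in\C:\ 0\le\Re\lambda<d+\delta\ ,\ |\Im\lambda|<\delta\}\ .$$
In particular, if $\delta(L)\ge\delta$, then $N\le\exp\bigl(4e^{\pi d/(2\delta)}\bigr)$.
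\end{thm}
\begin{proof}
After multiplying $L$, $d$ and $\delta$ by the same positive number, we may assume that $\delta=\pi/2$. We use the entire function
\begin{equation}\label{DefW}
W(s)=\int_0^\infty\frac{e^{st}}{\Gamma(2+t)}\dd t\ ,
\end{equation}
which is estimated in Lemma \ref{Wbounds} below. Note that $|W(s)|\le W(\Re s)$, and that $W$ is increasing on $\R$. Let $a=d+\log4$. By Lemma \ref{Trace} and Lemma \ref{Wbounds}(i),
\begin{equation}\label{SumW}
\sum_{j=1}^NW(a-\lambda_j)=\int_0^\infty\frac{e^{at}\,\tr e^{-tL}}{\Gamma(2+t)}\dd t\ \ge\ NW(\log4)\ \ge\ N\,\frac{e^4-5}{16}\ >\ 3N\ .
\end{equation}
If $\lambda_j\notin\mathcal Q_\delta$, then either $|\Im\lambda_j|\ge\pi/2$, or $\Re(a-\lambda_j)\le\log4-\pi/2<0$. In the first case $|W(a-\lambda_j)|\le2$ by Lemma \ref{Wbounds}(ii). In the second case $|W(a-\lambda_j)|\le W(0)\le e-1<2$. If instead $\lambda_j\in\mathcal Q_\delta$, then $|W(a-\lambda_j)|\le W(a)\le\exp(4e^d)$.

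So, if $\nu$ eigenvalues lie in $\mathcal Q_\delta$, then \eqref{SumW} gives $3N<2N+\nu\exp(4e^d)$, which is the first claim. If $\delta(L)\ge\delta$, then $\nu=1$, and the second claim follows.
\end{proof}

\begin{lemma}\label{Wbounds}
The function $W$ in \eqref{DefW} has the following properties.
\begin{enumerate}[(i)]
\item If $x\ge0$ and $X=e^x$, then $(e^X-1-X)/X^2\le W(x)\le e^X-1$.
\item If $|\Im s|\ge\pi/2$, then $|W(s)|\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Gamma$ increases on $[2,\infty)$. Thus, for $t\in[k,k+1]$, the integrand $X^t/\Gamma(2+t)$ lies between $X^k/(k+2)!$ and $X^{k+1}/(k+1)!$. Summing over $k\ge0$ gives (i).

For (ii), by conjugation we may take $s=x+iy$ with $y\ge\pi/2$. For $t=re^{i\theta}$, with $0\le\theta\le\pi/2$ and $r$ large, Stirling's formula gives
$$\left|\frac{e^{st}}{\Gamma(2+t)}\right|\le Cr^{-3/2}\exp\bigl(r(x+1-\log r)\cos\theta+r(\theta-y)\sin\theta\bigr)\le Cr^{-3/2}\ .$$
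So we can rotate the path of integration to the positive imaginary axis. There,
$$|\Gamma(2+i\tau)|^2=\frac{\pi\tau(1+\tau^2)}{\sinh\pi\tau}\ge2\pi\tau(1+\tau^2)e^{-\pi\tau}\ ,\qquad |e^{is\tau}|\le e^{-\pi\tau/2}\ .$$
Therefore
\[
|W(s)|\le\frac1{\sqrt{2\pi}}\left(\int_0^1\tau^{-1/2}\dd\tau+\int_1^\infty\tau^{-3/2}\dd\tau\right)=\frac4{\sqrt{2\pi}}<2\ .\qedhere
\]
\end{proof}

\begin{rem}
The function $W$ is a variant of Volterra's function, a classical source of entire functions that are bounded outside a half-strip. Theorem \ref{LowerThm} is a quantitative relative of Pringsheim's theorem, in which positivity forces a real singularity. Iterated logarithms also arise from thin zero-free rectangles in the bounds of Littlewood \cite{Littlewood} and Siegel \cite{Siegel} for zeros of $L$-functions. For the interplay of positivity and zero-free sectors in the case of polynomials, see \cite{MS}.
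\end{rem}

\section{An inverse Hessenberg eigenvalue problem}\label{Inverse}

In view of Example \ref{Ring}, one may expect the double exponential in Theorem \ref{LowerThm} to be an artifact of the proof. The next theorem shows that it is the true order of growth.

\begin{thm}\label{UpperThm}
There is an absolute constant $C_0>0$ such that, for every odd $N\ge3$, there is an irreducible lower Hessenberg Laplacian $L$ of order $N$ with
$$\delta(L)\ge\frac\pi2\qquad\text{and}\qquad L_{jj}\le\log\log N+C_0\ ,\quad j=1,\dots,N\ .$$
\end{thm}

We proceed in two steps. In Section \ref{Realize}, we realize the spectrum $0,\sigma-z_1,\dots,\sigma-z_{N-1}$ whenever the polynomial with roots $z_j$ has small coefficients. In Section \ref{Nodes}, we find points $z_j$ away from the real axis for which many power sums vanish, which makes those coefficients small. The two steps are combined in Section \ref{Together}.

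The general realization theorems for nonnegative matrices, by Boyle and Handelman \cite{BH} and in constructive form by Laffey \cite{Laffey}, append zeros to the given spectrum. Here these would become real eigenvalues of $L$, so we must work in the exact order $N$. The Hessenberg pattern below was suggested by the one in \cite{Laffey}.

\subsection{Hessenberg Laplacian with given spectrum}\label{Realize}
Let $\sigma>1$ and let $z_1,\dots,z_{N-1}$ be a list of complex numbers closed under conjugation. Define the real numbers $c_l$ by
\begin{equation}\label{Coeffs}
\prod_{j=1}^{N-1}(z-z_j)=z^{N-1}+c_1z^{N-2}+\dots+c_{N-1}\ .
\end{equation}

\begin{algorithm}[H]
\caption{{\tt HessLaplacian}}\label{Algo}
\begin{algorithmic}[1]
\State For $j=1,\dots,N-1$, set $\beta_j=\sigma-j/N$.
\State For $k=1,\dots,N-1$, set $g_k=\beta_{k+1}\cdots\beta_{N-1}$ (so $g_{N-1}=1$) and $\gamma_k=-c_{N-k}/g_k$. Set $\gamma_0=\gamma_N=0$.
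\State For $j=1,\dots,N-1$, define row $j$ of $P\in\R^{N\times N}$ by
$$P_{jk}=1/N\ \text{ for } k\le j\ ,\qquad P_{j,j+1}=\beta_j\ ,\qquad P_{jk}=0\ \text{ for } k>j+1\ .$$
\State Define the last row by $P_{Nk}=P_{N-1,k}+\gamma_{k-1}-\gamma_k$, $k=1,\dots,N$.
\State Return $L=\sigma I-P$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{AlgoLemma}
Assume that
\begin{equation}\label{Small}
|c_l|<\frac{(\sigma-1)^{l-1}}{2N}\ ,\qquad l=1,\dots,N-1\ .
\end{equation}
Then Algorithm \ref{Algo} returns an irreducible lower Hessenberg Laplacian, with diagonal entries at most $\sigma$ and with eigenvalues $0,\sigma-z_1,\dots,\sigma-z_{N-1}$.
\end{lemma}
\begin{proof}
Each $\beta_j$ exceeds $\sigma-1$, and $g_k$ has $N-1-k$ factors. So \eqref{Small} gives $|\gamma_k|<1/(2N)$. All entries of row $N-1$ of $P$ are at least $1/N$, hence the last row is positive. Thus $P$ is nonnegative and lower Hessenberg. It is irreducible, since its first column and its superdiagonal are positive. Moreover $P\be=\sigma\be$, so $L$ is a Laplacian with $L_{jj}\le\sigma$.

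Let $B\in\R^{(N-1)\times N}$ be given by $(B\bv)_j=v_{j+1}-v_j$. Subtracting consecutive rows of $P$, we find that
$$BP=HB\ ,\qquad H=\bmat{0&\beta_2&&\\ &\ddots&\ddots&\\ &&0&\beta_{N-1}\\ \gamma_1&\cdots&\gamma_{N-2}&\gamma_{N-1}}\ .$$
The matrix $B$ is onto and its kernel is spanned by $\be$. So the eigenvalues of $P$ are $\sigma$ and those of $H$. Let $\Delta=\diag(g_1,\dots,g_{N-1})$. Then $\Delta^{-1}H\Delta$ has ones on the superdiagonal and last row $(-c_{N-1},\dots,-c_1)$. This is the companion matrix of \eqref{Coeffs}.
\end{proof}

\subsection{Points away from the real axis with vanishing power sums}\label{Nodes}
For $R\ge10$, we consider a disk with a horizontal strip removed,
$$K_R=\{z\in\C:\ |z|\le R\ ,\ |\Im z|\ge\pi/2\}\ ,$$
and we let $K_R^+$ be its upper half. We also set $\rho(z)=\min\{R-|z|,\ |\Im z|-\pi/2\}$. For $z\in K_R$, the disk with center $z$ and radius $\rho(z)$ lies in $K_R$. The set $K_R^+$ is convex, and $\rho$ is concave on it.

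We will use the following theorem of Kane, which is a quantitative form of the theorem of Seymour and Zaslavsky \cite{SZ} on averaging sets.

\begin{thm}[{\cite[Theorem 4]{Kane}}]\label{KaneThm}
Let $X$ be a path-connected topological space with a Borel probability measure. Let $V$ be a space of dimension $m\ge1$ of bounded continuous real functions on $X$, all with mean zero. Assume that $\sup|u|\le\Theta\sup u$ for all $u\in V$. Then, for every integer $\ell>(m-1)(\Theta+1)$, there are points $z_1,\dots,z_\ell\in X$, not necessarily distinct, such that $\sum_ju(z_j)=0$ for all $u\in V$.
\end{thm}

\begin{thm}\label{NodesThm}
There are absolute constants $c_*>0$, $R_0\ge10$ and $C_2>0$ with the following property. Let $R\ge R_0$, and let $m,\ell$ be integers with $R\le m\le c_*Re^R$ and $\ell\ge2m^{C_2+1}$. Then there are $z_1,\dots,z_\ell\in K_R^+$ such that
$$\sum_{j=1}^\ell\bigl(z_j^k+\bar z_j^{\,k}\bigr)=0\ ,\qquad k=1,\dots,m\ .$$
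\end{thm}
\begin{proof}
The constants are those of Lemmas \ref{Across} and \ref{Harnack} below. Let $V$ be the space of functions $u=\Re F$ on $K_R^+$, where $F$ is a real polynomial of degree at most $m$ with $F(0)=0$. If $F\ne0$, then $u$ is not constant, because $K_R^+$ has interior points. In particular, $\dim V=m$.

Take $u=\Re F\ne0$ in $V$, and let $a=\max u$. The real polynomial $G=a-F$ has $\Re G\ge0$ on $K_R^+$, hence on $K_R$, and $G(0)=a$. By Lemma \ref{Harnack},
$$0<a-\min u\le m^{C_2}a\ .$$
So $\max u>0$ and $\max|u|\le m^{C_2}\max u$.

Next, consider the compact set $\{(\Re z,\dots,\Re z^m):z\in K_R^+\}\subset\R^m$. Its convex hull contains the origin, since otherwise a separating hyperplane would give some $u\in V$ with $\max u<0$. Therefore, there is a finitely supported probability measure on $K_R^+$ for which all elements of $V$ have mean zero. The result follows from Theorem \ref{KaneThm} with $\Theta=m^{C_2}$.
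\end{proof}

It remains to prove the lemmas used above. They say that, for real polynomials of degree up to $c_*Re^R$, a Harnack inequality holds at the origin even though positivity is not assumed in the strip. We start with an estimate inside $K_R$, which is valid for all degrees.

\begin{lemma}\label{Growth}
Let $R\ge10$, and let $G$ be a nonconstant real polynomial with $\Re G\ge0$ on $K_R$. Then $G(i\pi)\ne0$ and, for $z$ in the interior of $K_R$,
$$\log\frac{|G(z)|}{|G(i\pi)|}\le C\log(2+|z|)+C\log^+\frac1{\rho(z)}\ .$$
\end{lemma}
\begin{proof}
By the minimum principle, $\Re G>0$ in the interior of $K_R$. The Schwarz lemma for functions with positive real part gives $|G'(z)|\le2\Re G(z)/\rho(z)\le2|G(z)|/\rho(z)$. So, along a path in the interior, $\log|G|$ changes by at most $2\int|\mathrm dz|/\rho$.

By symmetry, let $z\in K_R^+$. Put $z_0=i(\pi+|z|/4)$ and $\rho_0=\pi/2+|z|/4$. We go from $i\pi$ to $z_0$, and then to $z$, along two segments. Since $R\ge3\pi$, on the first segment we have $\rho(iy)=y-\pi/2$. So $\rho(z_0)=\rho_0$, and the first integral is $\log(2\rho_0/\pi)$. The second segment has length at most $5\rho_0$. Let $\rho_1=\min\{\rho(z),1/2\}$, so that $\rho_1\le\rho_0/2$. By concavity of $\rho$, the second integral is at most
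$$\int_0^1\frac{5\rho_0\dd t}{(1-t)\rho_0+t\rho_1}\le10\log\frac{\rho_0}{\rho_1}\ .$$
Adding the two contributions gives the claim.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{Across}
There are absolute constants $c_*>0$ and $R_0\ge10$ such that the following holds for $R\ge R_0$. If $G$ is a real polynomial of degree at most $c_*Re^R$, and $\Re G\ge0$ on $K_R$, then $G(0)\ge\frac12|G(i\pi)|$.
\end{lemma}
\begin{proof}
Suppose not. Then there is a sequence of values $R\to\infty$, and of real polynomials $G$ of degree $m=o(Re^R)$, with $\Re G\ge0$ on $K_R$ and $G(0)<\frac12|G(i\pi)|$. These polynomials are not constant, so by Lemma \ref{Growth} we can normalize them to have $|G(i\pi)|=1$. We will prove that, along the sequence:
\begin{enumerate}[(i)]
\item $\log|G|\le M$ on the disk $|z|\le R-1$, where $0<M=o(e^R)$;
\item $\log|G(z)|\le C\log(5+|z|)+o(1)$, uniformly on compact subsets of $\C$.
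\end{enumerate}

These lead to a contradiction. By (ii) and Montel's theorem, a subsequence converges locally uniformly to an entire function $G_\infty$ of polynomial growth, that is, to a polynomial. This polynomial is real, and
$$\Re G_\infty(z)\ge0\ \text{ for }|\Im z|\ge\pi/2\ ,\qquad|G_\infty(i\pi)|=1\ ,\qquad G_\infty(0)\le1/2\ .$$
The real part of a nonconstant polynomial tends to $-\infty$ along some ray that is not horizontal. So $G_\infty$ is constant, and the first two conditions give $G_\infty\equiv1$. This contradicts the third.

\smallskip\noindent{\bf Proof of (i).}
Since $G$ is real, we have $|G((R-1)e^{i\theta})|^2=Q(\cos\theta)$ for a real polynomial $Q$ of degree at most $m$. Let $s=\pi/(R-1)\le1/2$ and $b=\sqrt{1-s^2}$. If $|\cos\theta|\le b$, then the point $z=(R-1)e^{i\theta}$ has $|\Im z|\ge\pi$, and so $\rho(z)=1$. By Lemma \ref{Growth}, $|Q|\le R^C$ on $[-b,b]$. Chebyshev's inequality (see \cite[Section 5.1]{BE}) states that
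$$|Q(bt)|\le\bigl(|t|+\sqrt{t^2-1}\bigr)^m\max_{[-b,b]}|Q|\qquad\text{for real } t\ ,\ |t|\ge1\ .$$
Hence $|Q|\le R^C\bigl((1+s)/b\bigr)^m\le R^Ce^{2ms}$ on $[-1,1]$. By the maximum principle, (i) holds with $M=C\log R+\pi m/(R-1)$.

\smallskip\noindent{\bf Proof of (ii).}
Lemma \ref{Growth} gives no bound on the lines $|\Im z|=\pi/2$, so we work in a slightly wider channel. Write $z=x+iy$. For $|y|<4$, let $\chi(z)=z-\arctan(z/4)$, with the principal branch. Then $|\Re\chi(z)-x|<\pi/2$, and
$$\Im\chi(z)=y-\varphi(x,y)\ ,\qquad\varphi(x,y)=\frac14\log\left(1+\frac{16y}{x^2+(4-y)^2}\right)\ .$$
The function $\varphi$ is odd in $y$, and $0\le\varphi\le\frac14\log49<1$ for $0\le y\le3$. Define
$$S=\{z:\ |y|<3\ ,\ |\Im\chi(z)|<\pi/2\}\ .$$

Let $z\notin S$, with $y\ge0$. If $y\ge3$, then $y-\pi/2>1$. If $y<3$, then $\Im\chi(z)>-1$, so we must have $\Im\chi(z)\ge\pi/2$. In this case $y\ge\pi/2$, and
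$$y-\frac\pi2\ \ge\ \varphi(x,y)\ \ge\ \frac14\log\left(1+\frac{8\pi}{x^2+16}\right)\ \ge\ \frac1{C(1+x^2)}\ .$$
The case $y\le0$ is symmetric. So Lemma \ref{Growth} gives an absolute constant $C_1>0$ such that
\begin{equation}\label{Outside}
\log|G(z)|\le C_1\log(2+|z|)\qquad\text{for } z\notin S\ ,\ |z|\le R-1\ .
\end{equation}

Now let $T=R-6$ and $D=\{z\in S:|\Re\chi(z)|<T\}$. The set $D$ is open, and its closure lies in the disk $|z|\le T+\pi/2+3<R-1$. The closure does not meet the lines $|y|=3$, where $|\Im\chi|>2$. Therefore, each boundary point of $D$ is of one of two types:
\begin{enumerate}[(a)]
\item $|\Im\chi|=\pi/2$, so that \eqref{Outside} applies;
\item $|\Im\chi|<\pi/2$ and $|\Re\chi|=T$.
\end{enumerate}
On the rectangle $|u|<T$, $|v|<\pi/2$, consider
$$\omega(u+iv)=\frac2\pi\arctan\frac{\cos v}{\sinh(T-u)}+\frac2\pi\arctan\frac{\cos v}{\sinh(T+u)}\ .$$
Each term is the harmonic measure of the short side of a half-strip. So $\omega$ is positive and harmonic, and its limit is at least $1$ at the interior points of the two vertical sides. Also, for $|y|\le3$ we have $|z+5i|\ge2$, and thus $2+|z|\le7+|z+5i|\le|z+5i|^4$.

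The function
$$\log|G(z)|-4C_1\log|z+5i|-M\,\omega(\chi(z))$$
is subharmonic in $D$. Its upper limit is at most $0$ at the boundary points of type (a) by \eqref{Outside}, and at those of type (b) by (i). By the maximum principle, it is nonpositive in $D$. For $z\in S$ with $|x|<T-\pi/2$, we have $z\in D$, and so
$$\log|G(z)|\le4C_1\log(5+|z|)+\frac{4M}{\pi\sinh(T-|x|-\pi/2)}\ .$$
Since $M=o(e^R)$, the last term tends to $0$ uniformly for bounded $x$. Together with \eqref{Outside}, this proves (ii).
\end{proof}

\begin{lemma}\label{Harnack}
There is an absolute constant $C_2>0$ such that the following holds for $R\ge R_0$ and $R\le m\le c_*Re^R$. If $G$ is a real polynomial of degree at most $m$, and $\Re G\ge0$ on $K_R$, then $\Re G\le m^{C_2}G(0)$ on $K_R$.
\end{lemma}
\begin{proof}
We may assume that $G$ is not constant. By symmetry, it is enough to consider $z\in K_R^+$. The polynomial $p(t)=\Re G(i\pi+t(z-i\pi))$ has degree at most $m$ and is nonnegative on $[0,1]$. By concavity, $\rho(i\pi+t(z-i\pi))\ge(1-t)\pi/2$. Let $t_0=1-1/(4m^2)$. Since $m\ge R\ge10$, Lemmas \ref{Growth} and \ref{Across} give
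$$p(t)\le m^C|G(i\pi)|\le2m^CG(0)\qquad\text{for }0\le t\le t_0\ .$$
Markov's inequality (see \cite[Section 5.1]{BE}) gives $|p'|\le2m^2\max_{[0,1]}p$ on $[0,1]$. Hence
$$\max_{[0,1]}p\le\max_{[0,t_0]}p+\frac12\max_{[0,1]}p\ ,$$
and so $\Re G(z)=p(1)\le4m^CG(0)$.
\end{proof}

\subsection{Sharpness of the lower bound}\label{Together}

\begin{proof}[Proof of Theorem \ref{UpperThm}]
It is enough to treat large odd $N$. The finitely many remaining orders are covered by multiples of the ring in Example \ref{Ring}, after increasing $C_0$. Set
$$R=\log\log N+\log(10/c_*)\ ,\qquad m=\lceil4(R+1)\log N\rceil\ ,\qquad\ell=(N-1)/2\ .$$
For large $N$, we have $R\ge R_0$, $R\le m\le10R\log N=c_*Re^R$, and $\ell\ge2m^{C_2+1}$. Let $z_1,\dots,z_{N-1}\in K_R$ be the points of Theorem \ref{NodesThm} together with their conjugates. Their power sums $s_k=\sum_jz_j^k$ vanish for $1\le k\le m$, and $|s_k|\le NR^k$ for all $k$.

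With the $c_l$ as in \eqref{Coeffs}, for $|\zeta|<1/R$ we have
$$q(\zeta):=1+\sum_{l=1}^{N-1}c_l\zeta^l=\prod_{j=1}^{N-1}(1-z_j\zeta)=\exp\Bigl(-\sum_{k>m}\frac{s_k}k\zeta^k\Bigr)\ .$$
On the circle $|\zeta|=1/(R+1)$, the modulus of the exponent is at most
$$N\sum_{k>m}\Bigl(\frac R{R+1}\Bigr)^k=NR\Bigl(\frac R{R+1}\Bigr)^m\le NRe^{-m/(R+1)}\le\frac R{N^3}\ .$$
So $|q-1|\le2R/N^3$ on this circle, and Cauchy's estimate gives $|c_l|\le2R(R+1)^l/N^3$. For large $N$ we have $4R(R+1)<N^2$, and then \eqref{Small} holds with $\sigma=R+2$.

By Lemma \ref{AlgoLemma}, we obtain an irreducible lower Hessenberg Laplacian with diagonal entries at most $R+2$. Its nontrivial eigenvalues are $R+2-z_j$, and $|\Im z_j|\ge\pi/2$ for all $j$.
\end{proof}

Theorems \ref{LowerThm} and \ref{UpperThm} give \eqref{Main}, in the following form.

\begin{coro}\label{Sharp}
For every odd $N\ge3$,
$$\log\log N-\log4\ \le\ \inf\ \frac{\pi\,d(L)}{2\,\delta(L)}\ \le\ \log\log N+C_0\ ,$$
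where the infimum is over all Laplacians of order $N$ with $\delta(L)>0$. The same bounds hold if $d(L)$ is replaced by $\max_jL_{jj}$, or if $L$ is required to be irreducible and lower Hessenberg.
\end{coro}

\begin{rem}
The Laplacians with diagonal at most $1$ are the matrices $I-P$ with $P$ stochastic. So, for odd $N\to\infty$, the largest distance from the real axis at which one can keep $N-1$ eigenvalues of a stochastic matrix of order $N$ is asymptotic to $\pi/(2\log\log N)$.
\end{rem}

\section{Arbitrary networks and the MSF}\label{Networks}

\subsection{Chains are asymptotically optimal}
Our first consequence needs no information on the shape of the stability region.

\begin{thm}\label{ChainsOpt}
Consider an agent for which $\Lambda$ is continuous, and fix $d>0$. Let $\alpha_N$ be the infimum of $\MSF(L)$ over all Laplacians of order $N$ with $d(L)\le d$. Let $\alpha_N^{\rm trid}$ be the same infimum over network tridiagonal matrices. Then
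$$\lim_{N\to\infty}\alpha_N=\lim_{N\to\infty}\alpha_N^{\rm trid}=\min_{0\le\eta\le d}\Lambda(\eta)\ .$$
\end{thm}
\begin{proof}
Call the minimum $\alpha$. By Theorem \ref{DEPthm}, there are chains whose nontrivial eigenvalues lie in $(0,d)$, as close as we wish to a point where the minimum is attained. They have $d(L)<d$, and so $\alpha_N\le\alpha_N^{\rm trid}\le\alpha$ for all $N$.

Conversely, fix $\delta>0$ and let $N>\exp(4e^{\pi d/(2\delta)})$. By Theorem \ref{LowerThm}, every Laplacian of order $N$ with $d(L)\le d$ has at least two eigenvalues in $\mathcal Q_\delta$, hence a nontrivial one. Therefore $\liminf_N\alpha_N\ge\inf_{\mathcal Q_\delta}\Lambda$. By continuity, the right-hand side tends to $\alpha$ as $\delta\to0$.
\end{proof}

In particular, suppose that $\Lambda$ is continuous and that there are arbitrarily large networks with bounded $d(L)$ and with MSF below a fixed negative number. Then $\Lambda$ is negative on an interval of positive reals, which is the hypothesis of \cite{DEP}.

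\subsection{Agents that no chain can synchronize}
For $\delta>0$, we say that an agent has \emph{gap $\delta$} if $\Lambda(\eta)\ge0$ whenever $\Re\eta\ge0$ and $|\Im\eta|<\delta$. For such an agent, no Laplacian with real spectrum has negative MSF. This rules out all chains and all symmetric networks.

\begin{thm}\label{GapThm}
There is an absolute constant $c>0$ such that the following hold for all $d,\delta>0$.
\begin{enumerate}[(i)]
\item For every agent with gap $\delta$, a Laplacian with $d(L)\le d$ and $\MSF(L)<0$ has odd order $N\le\exp\bigl(4e^{\pi d/(2\delta)}\bigr)$.
\item There is an agent with gap $\delta$, depending on $d$ and $\delta$, with the following property. For every odd $N$ with $3\le N\le\exp\bigl(ce^{\pi d/(2\delta)}\bigr)$, some irreducible lower Hessenberg Laplacian of order $N$ has diagonal entries at most $d$ and $\MSF(L)<0$. For this agent, $\bff$ is polynomial and $\bx(t)$ is an asymptotically stable periodic orbit.
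\end{enumerate}
\end{thm}
\begin{proof}
In (i) we have $\delta(L)\ge\delta$, so $N$ is odd and Theorem \ref{LowerThm} applies.

For (ii), take $c=e^{-C_0-1}$. For every $N$ in the stated range, $\log\log N+C_0<\pi d/(2\delta)$. Multiply the matrix of Theorem \ref{UpperThm} by $d/(\log\log N+C_0)$. The result has diagonal entries at most $d$, and $\delta(L)>\delta$. The nontrivial eigenvalues of these finitely many matrices form a compact subset of $\{\Re\eta>0,\ |\Im\eta|>\delta\}$, and Lemma \ref{AgentLemma} below gives the agent.
\end{proof}

\begin{lemma}\label{AgentLemma}
Let $\delta>0$, and let $Z$ be a compact subset of $\{\Re\eta>0,\ |\Im\eta|>\delta\}$. Then there is an agent with gap $\delta$ such that $\Lambda<0$ on $Z$, $\bff$ is polynomial, and $\bx(t)$ is an asymptotically stable periodic orbit.
\end{lemma}
\begin{proof}
Enlarging $Z$, we may assume that it consists of a closed rectangle in the upper half-plane and its mirror image. The agent will be a direct sum of two blocks, so that $\Lambda=\max\{\Lambda_1,\Lambda_2\}$. Complex state variables stand for pairs of real ones.

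\smallskip\noindent{\bf First block.}
We take a Stuart--Landau oscillator in the regime where weak coupling is destabilizing (cf.\ \cite{Kuramoto}):
$$\dot\xi=i\xi+(\varepsilon-2i)(1-|\xi|^2)\xi\ ,\qquad E\xi=(1+i\varepsilon)\xi\ ,\qquad\xi\in\C\ ,\quad\varepsilon>0\ .$$
The orbit $\xi=e^{it}$ is asymptotically stable. In the coordinates $(u,v)$ given by $\xi=e^{it}(1+u+iv)$, system \eqref{Param} has the constant matrix
$$\bmat{-2\varepsilon&0\\4&0}-\eta\bmat{1&-\varepsilon\\ \varepsilon&1}\ ,$$
with eigenvalues $\nu_\pm(\eta)=-\eta-\varepsilon\pm\sqrt{\varepsilon^2+4\varepsilon\eta-\varepsilon^2\eta^2}$. As $\varepsilon\to0$, both tend to $-\eta$ uniformly on $Z$. We fix $\varepsilon$ so small that $\Lambda_1<0$ on $Z$.

Near $\eta=0$ we have $\nu_+(\eta)=\eta-\kappa\eta^2+O(|\eta|^3)$, where $\kappa=2/\varepsilon+\varepsilon/2$. Hence
$$\Re\nu_+(\eta)=(1-2\kappa\Re\eta)\Re\eta+\kappa|\eta|^2+O(|\eta|^3)\ .$$
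So there is $r>0$ such that $\Lambda_1(\eta)\ge0$ whenever $\Re\eta\ge0$ and $|\eta|<r$.

\smallskip\noindent{\bf Second block.}
We use Hilbert's lemniscate theorem \cite[Theorem 5.5.8]{Ransford}: if $Y\subset\C$ is compact with connected complement, and $U$ is an open set containing $Y$, then some polynomial $h$ satisfies $|h|>\max_Y|h|$ on $\C\setminus U$. We apply it to
$$Y=Z\cup\{0\}\ ,\qquad U=\{|\Im\eta|>\delta\}\cup\{|\eta|<r\}\ ,$$
and rescale $h$ so that $\max_Y|h|<1<\min_{\C\setminus U}|h|$. Both $Y$ and $U$ are symmetric about the real axis. So a high power of $h(\eta)\overline{h(\bar\eta)}$ is a real polynomial
$$p(\eta)=a^k\prod_{l=1}^k(\zeta_l-\eta)\ ,\qquad a>0\ ,\quad k\ge4\text{ even}\ ,$$
with $|p|<1$ on $Y$ and $|p|>4$ on $\C\setminus U$. With indices modulo $k$, we define the linear block
$$\dot w_l=-w_l+a\zeta_lw_{l-1}\ ,\qquad(Ew)_l=aw_{l-1}\ ,\qquad w_l\in\C\ ,\quad l=1,\dots,k\ ,$$
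and take its solution $w=0$. In the variables $(w,\bar w)$, the matrix of \eqref{Param} splits into two cyclic matrices. Both have diagonal entries $-1$, and their cyclic entries are $a(\zeta_l-\eta)$ and $a(\bar\zeta_l-\eta)$, respectively. Since $p$ is real, the eigenvalues $\nu$ of both are the solutions of
$$(\nu+1)^k=p(\eta)\ .$$
It follows that $\Lambda_2<0$ on $Y$. If $\eta\notin U$, then some $k$-th root of $p(\eta)$ has argument in $[-\pi/k,\pi/k]$, and so
$$\Lambda_2(\eta)>4^{1/k}\cos(\pi/k)-1\ge0\ .$$
The last inequality holds because $\cos^k(\pi/k)$ increases with $k\ge4$ and equals $1/4$ for $k=4$.

\smallskip
Since $\Lambda_2(0)<0$, the periodic orbit $(e^{it},0)$ of the direct sum is asymptotically stable. On $Z$, both $\Lambda_1$ and $\Lambda_2$ are negative. Finally, let $\Re\eta\ge0$ and $|\Im\eta|<\delta$. Then either $|\eta|<r$ and $\Lambda_1(\eta)\ge0$, or $\eta\notin U$ and $\Lambda_2(\eta)>0$. So the agent has gap $\delta$.
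\end{proof}

\begin{rem}
Theorem \ref{GapThm}(ii) shows that no bound in terms of $d$ and $\delta$ alone can improve on (i), except for the constant $4$. It does not say that a given physical oscillator attains the bound: our agents are built for the purpose, and we have not estimated their dimension. Also, the theorem concerns the sign of the MSF only. We make no claim on transients or basins of attraction.
\end{rem}

\section{Conclusions}\label{Concl}
We determined, up to an additive constant, the least average coupling strength that keeps all nontrivial eigenvalues of a Laplacian of odd order $N$ at distance at least $1$ from the real axis. It is $\frac2\pi\log\log N+O(1)$. Since this quantity is unbounded, the chains of \cite{DEP} are asymptotically optimal among all networks with nonnegative weights, for a continuous MSF and a fixed bound on the average coupling strength. Since it grows so slowly, there are agents for which no chain has negative MSF, while other networks do, up to a size that is doubly exponential in $d/\delta$.

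Two points remain open. The constant $C_0$ comes from a compactness argument, and we have no numerical value for it. Moreover, our extremal matrices have a full lower triangle, and we do not know how the infimum in \eqref{Main} grows when $L$ is restricted to a fixed bandwidth larger than that of a chain.

\end{document}
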